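# Beyond equilibria: exponentially many limit cycles and strange attractors in a model with non-reciprocal interactions

Claude

*Autonomous unpublished manuscript*

**Keywords:** non-reciprocal interactions, topological complexity, limit cycles, hyperbolic attractors, marginal stability, random matrices

**Abstract:** We study the flow on a high-dimensional sphere driven by a centered Gaussian force, homogeneous of degree $d\ge2$, with reciprocity $\alpha$. Its mean number of stable equilibria grows as $e^{N\Sigma_{\rm ms}}$, where $\Sigma_{\rm ms}>0$ above an explicit $\alpha_c$. We prove that for $\alpha_c<\alpha<1$ this static quantity also bounds from below the number of oscillating and chaotic attractors. Fix $\eta>0$ and any finite-dimensional hyperbolic attractor, for example a limit cycle or a solenoid. With probability exponentially close to one, the flow contains at least $e^{N(\Sigma_{\rm ms}-\eta)}$ attracting copies of it. The copies are small, but their size does not shrink with $N$. We do not prove an upper bound on the number of cycles, nor that these attractors are reached from random initial conditions.

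*Road-map*

Sec. 1 presents the model and the results. Sec. 2 lists the known theorems we use and reduces the problem to quadratic vector fields. In Sec. 3 we count equilibria that carry a prescribed finite-dimensional dynamics. Secs. 4 and 5 show that this count is typical. In Sec. 6 we turn these equilibria into attractors, and Sec. 7 collects open problems.

## 1 Introduction

### 1.1 Motivation: counting attractors

The Kac–Rice formula counts the equilibria of a random dynamical system. In a gradient system every orbit approaches the equilibria, so this count accounts for all attractors. A non-reciprocal system can also have limit cycles and chaotic attractors, which the formula does not see.

Pacco's thesis [1] (see also [2]) asks how much of the non-reciprocal dynamics can be read from the complexity of equilibria. It singles out an intermediate regime $\alpha_c<\alpha<1$. There, stable equilibria are exponentially numerous on average, while numerical solutions of the mean-field equations stay on the unstable side of the marginal level. The thesis leaves the isolated eigenvalues of the Jacobian for future work. We show that such eigenvalues organize exponentially many attractors of every hyperbolic type, throughout this regime.

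### 1.2 The model

Let $d\ge2$ and $\alpha\in[0,1]$. Let $f$ be the centered Gaussian field on $\mathbb R^N$ with
$$
\mathbb E[f_i(x)f_j(y)]=\frac1N\Big[\delta_{ij}(x\cdot y)^d+\alpha d\,y_ix_j(x\cdot y)^{d-1}\Big].
$$
On the unit sphere we consider
$$
\dot x=f(x)-\lambda(x)\,x,\qquad \lambda(x)=x\cdot f(x).\tag{1}
$$
This is the model of [3, 4]. It is a gradient flow when $\alpha=1$. For $d=2$ it is, after rescaling space and time, the spherical model of [1, Sec. 2.5].

The bulk of the Jacobian spectrum at an equilibrium is an ellipse. It touches the imaginary axis from the stable side when $\lambda(x)$ equals $\lambda_{\rm ms}=(1+\alpha)\sqrt d$. The annealed complexity at this marginal level is
$$
\Sigma_{\rm ms}=\frac12\log d-\frac{(d-1)(1+\alpha)}{2(1+\alpha d)}.\tag{2}
$$
It is positive exactly when
$$
\alpha>\alpha_c=\frac{d-1-\log d}{d\log d-d+1}.
$$
For $d=2$, $\alpha_c\approx0.794$.

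A *hyperbolic attractor* is a compact, hyperbolic, asymptotically stable invariant set $\mathcal A$ of a $C^1$ vector field on some $\mathbb R^k$. Examples are a sink, a linearly stable limit cycle and the suspension of the Smale–Williams solenoid. A *copy* of $\mathcal A$ is a compact, asymptotically stable invariant set of (1) that is orbit equivalent to $\mathcal A$. That is, a homeomorphism between the two sets maps oriented orbits to oriented orbits.

### 1.3 Previous work

Mean numbers of equilibria of non-gradient systems were computed in [4–6]. Garcia [7] found that, for (1), the mean number of equilibria with any fixed number of unstable directions has rate (2). This extends a fact known for spin glasses [8], and it is the starting point of our argument. Kivimae [9] proved concentration of the number of stable equilibria for large enough degree. Typical numbers of equilibria are also studied in [10]. These works concern equilibria only. The chaotic state reached from random initial conditions is studied through the mean-field equations in [11].

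Cycles have been counted on average for binary networks in discrete time [12]. There are also results for random vector fields in two and three dimensions [13, 14]. We know of no earlier exponential lower bound on the number of periodic or chaotic attractors of (1).

Several ideas below are borrowed. Realizing prescribed dynamics on an invariant manifold of a large deterministic system goes back to Poláčik and Vakulenko [15, 16]. The reduction to quadratic equations is due to Kerner [17]. Our second moment follows the strategy of Subag [18] and Kivimae [9], and its amplification by concentration follows Frieze [19].

### 1.4 Summary of contributions

**Result 1: every hyperbolic attractor is exponentially abundant.**

**Theorem 1.** *Let $d\ge2$ and $\alpha_c<\alpha<1$. Let $\mathcal A$ be a hyperbolic attractor and let $\eta>0$. There is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$ the flow (1) has at least*
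$$
e^{N(\Sigma_{\rm ms}-\eta)}
$$
*copies of $\mathcal A$, with the following properties.*

- *They are at mutual distance at least $c$, and each attracts its $c$-neighborhood.*
- *Each has diameter at least $c$, unless $\mathcal A$ is a point.*
- *On each of them, $|\lambda(x)-\lambda_{\rm ms}|\le\eta$.*

**Result 2: the threshold and the rate are sharp for a statement covering all $\mathcal A$.**

**Corollary 2.** *Let $d\ge2$. If $\alpha_c<\alpha<1$, the number $\mathcal N_{\rm st}$ of stable equilibria satisfies $N^{-1}\log\mathcal N_{\rm st}\to\Sigma_{\rm ms}$ in probability. If $0\le\alpha<\alpha_c$, there is no stable equilibrium with probability tending to one. If $\alpha=1$, there is no nonconstant periodic orbit.*

*Proof.* For $\alpha<1$ one has $N^{-1}\log\mathbb E\,\mathcal N_{\rm st}\to\Sigma_{\rm ms}$ [7]. Markov's inequality gives the upper bound and the second claim. Theorem 1 applied to a sink gives the lower bound. For $\alpha=1$ the flow is a gradient flow. ∎

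**The method.** Just above $\lambda_{\rm ms}$, moving finitely many eigenvalues out of the ellipse and close to zero costs almost no complexity. Prescribing small quadratic couplings among these modes is also almost free. All other modes remain stable, so the slow modes obey a quadratic equation of our choice. The main work is to show that such equilibria exist in a typical sample, all the way down to $\alpha_c$.

## 2 Tools, and reduction to quadratic fields

We use three known results.

**(T1) Elliptic matrices** [20, 21]. Let $G$ be a real centered Gaussian $n\times n$ matrix with $\mathbb E[G_{ij}G_{kl}]=(\delta_{ik}\delta_{jl}+\alpha\delta_{il}\delta_{jk})/n$, where $0\le\alpha<1$. Its spectral distribution converges to the uniform law on the ellipse with semi-axes $1\pm\alpha$. For each $\gamma>0$ there is $K$ such that, with probability tending to one, $\|(z-G)^{-1}\|\le K$ for all $z$ at distance at least $\gamma$ from the ellipse. The logarithmic potential of the limit law equals $\alpha/2$ at $z=1+\alpha$, and increases to the right of this point.

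**(T2) Invariant manifolds** [22, Sec. 6.1]. Consider
$$
\dot z=\delta\,g_1(z,\omega),\qquad \dot\omega=L\omega+\delta\,g_2(z,\omega).\tag{3}
$$
Suppose that $\|e^{tL}\|\le Ke^{-\gamma t}$ for $t\ge0$, and that $g_1,g_2$ are bounded by $K$ in $C^2$. For $\delta\le\delta_0$ there is an invariant graph $\omega=\psi(z)$ with $\|\psi\|_{C^1}\le K'\delta$. Every solution satisfies
$$
|\omega(t)-\psi(z(t))|\le K'e^{-\gamma t/2}\,|\omega(0)-\psi(z(0))|.\tag{4}
$$
The constants $\delta_0,K'$ depend only on $K,\gamma$, and not on the dimension.

**(T3) Structural stability** [23]. A hyperbolic attractor $\mathcal A$ of $X$ is the maximal invariant set of a compact neighborhood $\mathcal U$, on whose smooth boundary $X$ points strictly inward. For every field sufficiently $C^1$-close to $X$, the maximal invariant set in $\mathcal U$ is again a hyperbolic attractor. It is orbit equivalent to $\mathcal A$ through a homeomorphism close to the identity.

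**Lemma 3.** *Every hyperbolic attractor is orbit equivalent to a hyperbolic attractor of a field*
$$
X(z)=Az+B(z,z)\tag{5}
$$
*on some $\mathbb R^k$, with $A$ linear and $B$ symmetric bilinear.*

*Proof.* Translate so that $0\notin\mathcal U$, and modify the field outside $\mathcal U$ so that it vanishes at $0$. By $C^1$ approximation and (T3), we may assume that it is a polynomial of some degree $D$ with no constant term.

Introduce a variable $y_\beta$ for each monomial $z^\beta$ with $1\le|\beta|\le D$, identifying those of degree one with $z$. The time derivative of $z^\beta$ has no constant term and has degree less than $2D$. Each of its monomials is therefore one of the $z^{\beta'}$ or a product of two. This defines a field of the form (5) in the variables $y$. It leaves the graph $\{y_\beta=z^\beta\}$ invariant and reproduces the original flow there.

For $|\beta|\ge2$ choose a factorization $z^\beta=z_iz^{\beta'}$ and set $\chi_\beta=y_\beta-z_iy_{\beta'}$. Set $\chi_\beta=0$ for $|\beta|=1$. The graph is $\{\chi=0\}$. Add $-M\chi_\beta$ to $\dot y_\beta$, which preserves the form (5). On compact sets,
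$$
\dot\chi_\beta=-M(\chi_\beta-z_i\chi_{\beta'})+O(|\chi|),
$$
with an error independent of $M$. For small $\vartheta$ and then large $M$, the quantity $\sum_\beta\vartheta^{|\beta|}\chi_\beta^2$ decays at rate at least $M$.

The linearized flow along the lifted attractor is thus block triangular. One block is the original linearized flow and the other is a contraction. Hence the lift is a hyperbolic attractor. ∎

From now on $X$ is as in (5) and $\alpha_c<\alpha<1$. Constants in $O(\cdot)$ depend only on $d,\alpha,X$ and $\mathcal U$.

## 3 Marked equilibria

### 3.1 Definition

Write $f(x)=Wx^{\otimes d}$, with $W\in\mathbb R^N\otimes{\rm Sym}^d\,\mathbb R^N$. The tensor $W$ is Gaussian with covariance $\mathcal K/N$, where
$$
\mathcal K=(1-\alpha)\,\mathrm{Id}+\alpha(d+1)\,\Pi
$$
and $\Pi$ symmetrizes all $d+1$ indices. The eigenvalues of $\mathcal K$ are $1-\alpha>0$ and $1+\alpha d$. In any orthonormal basis, *entries of $W$ with different multisets of indices are independent*.

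Fix $\epsilon,\delta\in(0,1]$, to be chosen small in this order, and set
$$
\lambda=\lambda_{\rm ms}+\epsilon,\qquad \tau=\frac1N,\qquad \Theta=\frac12\log d+\frac\alpha2,\qquad v=(\tau e^{-\Theta})^N.
$$
A *frame* is an orthonormal family $E=(x,U)$, with $U=(u_1,\dots,u_k)$. We say that $E$ is *marked* if:

- **(M1)** $|f(x)-\lambda x|\le\tau$;
- **(M2)** each column of $Df(x)U-U(\lambda+\epsilon\delta A)$ has norm at most $\tau$;
- **(M3)** $\big|\tfrac12U^\top D^2f(x)(u_a,u_b)-\epsilon B(e_a,e_b)\big|\le\tau$ for all $a\le b$.

Let $P$ be the projection onto $E^\perp$. On $E^\perp$ define $L=P(Df(x)-\lambda)$ and $T=U^\top Df(x)$. We say that $E$ is *good* if it is marked and:

- **(G1)** the multilinear operator norm of $W$ is at most $K_0$;
- **(G2)** $\|e^{tL}\|\le K_1e^{-\epsilon t/2}$ for $t\ge0$;
- **(G3)** $|\det L|\ge e^{N(\Theta-\epsilon)}$;
- **(G4)** $|TL^{-1}PD^2f(x)(u_a,u_b)|\le N^{-1/4}$ for all $a,b$.

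By (G2), $\|L^{-1}\|\le2K_1/\epsilon$.

### 3.2 Probability term

**Lemma 4.** *A given frame is marked with probability*
$$
p=v^{k+1}e^{N(\Sigma_{\rm ms}+O(\epsilon))+o(N)}.\tag{6}
$$
*For suitable $K_0=O(1)$ and $K_1=K_1(\epsilon)$, it is good with probability $(1-o(1))p$.*

*Proof.* The components of $f(x)$ and $Df(x)u_a$ along $E^\perp$ are independent, with variances $1/N$ and $d/N$. The other variables constrained by (M1)–(M3) are independent of these and form a vector $\mathbf Y$ of bounded dimension. Its covariance is $\mathcal C/N$ for a fixed matrix $\mathcal C$, which is positive definite because $\alpha<1$.

Let $\mathbf y$ be the value prescribed for $\mathbf Y$, and let $I=\frac12\mathbf y^\top\mathcal C^{-1}\mathbf y$. The unit ball of $\mathbb R^N$ has volume $(2\pi e/N)^{N/2}e^{o(N)}$, so
$$
p=(\tau\sqrt e)^{(k+1)N}d^{-kN/2}e^{-NI+o(N)}.\tag{7}
$$
At $\epsilon=0$ the only nonzero entries of $\mathbf y$ are those of $x\cdot f(x)$ and $u_a\cdot Df(x)u_a$, all equal to $\lambda_{\rm ms}$. Each of these variables is independent of the rest of $\mathbf Y$. Their variances are $(1+\alpha d)/N$ and $d(1+\alpha)/N$. Hence
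$$
I=\frac{\lambda_{\rm ms}^2}{2(1+\alpha d)}+\frac{k(1+\alpha)}2+O(\epsilon).
$$
Now (6) follows from the identities
$$
\frac12-\frac{\lambda_{\rm ms}^2}{2(1+\alpha d)}=\Sigma_{\rm ms}-\Theta,\qquad \frac12-\frac12\log d-\frac{1+\alpha}2=-\Theta.\tag{8}
$$
The second identity says that an outlier at the tip of the ellipse costs nothing.

Next, condition on values of the constrained variables allowed by (M1)–(M3). The conditional mean of $W$ has bounded Euclidean norm, and its conditional covariance is at most $\mathcal K/N$. Anderson's inequality and the usual net bound for Gaussian tensors give (G1) with probability tending to one.

The matrix $L$ is independent of the conditioning. It has the law of $\sqrt{d(N-k-1)/N}\,G-\lambda$, with $G$ as in (T1). A contour integral around the ellipse gives (G2). The elliptic law gives (G3), since $L$ has no eigenvalue near $0$.

Finally, the entries of $PD^2f(x)(u_a,u_b)$ involve $x$ exactly $d-2$ times and one index in $E^\perp$. This vector is therefore independent of both the conditioning and $Df(x)$. It is centered with covariance $O(1/N)$. The matrix $TL^{-1}$ has $k$ rows and, with probability tending to one, bounded norm. This gives (G4). ∎

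We will also use the statistic $\mathbf y^\top\mathcal C^{-1}\mathbf Y=\langle W,h_E\rangle$. It equals $2I+O(\tau)$ when $E$ is marked, and $\langle h_E,\mathcal Kh_E\rangle=2I$.

The tensor $h_E$ is a combination, with bounded coefficients, of products of $d+1$ vectors of the frame. *Each product either contains the factor $x$ or has a coefficient $O(\epsilon)$.* Indeed, the variables in (M1) and (M2) all involve $x$. Those in (M3) are independent of the others and have prescribed values $O(\epsilon)$.

### 3.3 Determinant term

Spheres and sets of frames carry their uniform probability measures. The next lemma replaces the Jacobian in the Kac–Rice formula.

**Lemma 5.** *There is $\theta=\theta(\epsilon)>0$ such that the following holds for $\delta$ small and $N$ large. If $E=(x,U)$ is good, then:*

*(a) the points $y$ with $|y-x|\le\theta$ that satisfy (M1) have measure at most $ve^{3\epsilon N}$;*

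*(b) the $U'$ for which $(x,U')$ satisfies (M2) have measure at most $v^ke^{3k\epsilon N}$.*

*Proof.* Let $\mathcal S$ be a set of orthonormal $j$-tuples with measure $\mu$. Thicken it to
$$
\{VM:\ V\in\mathcal S,\ M=M^\top,\ \|M-\mathrm{Id}\|\le\tau^2\}.
$$
By polar decomposition, this set has Lebesgue measure $\mu\,(2\pi e/N)^{jN/2}e^{o(N)}$. By (G1), thickening changes the tolerance $\tau$ to $\tau(1+O(\tau))$, which affects volumes by a bounded factor. It therefore suffices to bound Lebesgue measures.

(a) Fix the component of $y$ in the span of $E$, and vary $w=Py$. On the convex set $|y-x|\le2\theta$, the map $w\mapsto P(f(y)-\lambda y)$ has derivative $L+O(\theta)$. For small $\theta$ it is injective, with Jacobian at least $|\det L|\,e^{-\epsilon N}$. Its value must lie in a ball of radius $\tau(1+O(\tau))$. Apply (G3) and integrate over the remaining $k+1$ bounded coordinates.

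(b) Fix $U^\top U'$, and vary $V=PU'$. The projection onto $E^\perp$ of the matrix in (M2) is $LV-\epsilon\delta VA$ plus a constant. For small $\delta$, this affine map has determinant of modulus at least $|\det L|^ke^{-k\epsilon N}$. Each of its $k$ columns must lie in a ball of radius $\tau(1+O(\tau))$. Conclude as in (a). ∎

## 4 The two-point complexity

We first record a Gaussian estimate. Let $V$ be a subspace of bounded dimension. Let $\mathbf a_1,\dots,\mathbf a_j\in{\rm Sym}^dV$ be unit tensors with Gram matrix $\Gamma$, and let $h\in V\otimes{\rm Sym}^dV$. For $\tau_i\in\{\tau,\tau/\sqrt d\}$,
$$
\begin{aligned}
&\mathbb P\big({\rm dist}(W\mathbf a_i,V)\le\tau_i\ \text{for all }i,\ \langle W,h\rangle\ge t\big)\\
&\qquad\le(\det\Gamma)^{-(N-\dim V)/2}\prod_i(\tau_i\sqrt e)^N\,\exp\Big(-N\big[t-\tfrac12\langle h,\mathcal Kh\rangle\big]+o(N)\Big).
\end{aligned}\tag{9}
$$
Indeed, the components of $(W\mathbf a_i)_i$ along $V^\perp$ are $N-\dim V$ independent Gaussian vectors with covariance $\Gamma/N$. We bound their density by its maximum. They are independent of $\langle W,h\rangle$, to which we apply Chernoff's bound.

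For a frame $E$, the tensors relevant to (M1) and (M2) are
$$
x^{\otimes d},\qquad \sqrt d\;{\rm Sym}(x^{\otimes(d-1)}\otimes u_a),\quad 1\le a\le k.\tag{10}
$$
They are orthonormal.

Call two points $x,y$ *adjacent* if $|y-x|\le\theta$, or if $d$ is odd and $|y+x|\le\theta$. Write $r=x\cdot y$.

**Lemma 6.** *Let $r_0\in(0,1)$. The probability that both $x$ and $y$ satisfy (M1), integrated over non-adjacent pairs with $|r|\ge r_0$, is at most*
$$
v^2\exp\Big(N\Big[2\Sigma_{\rm ms}-\Sigma_{\rm ms}\frac{\log(1+r_0^2)}{\log d}\Big]+o(N)\Big).
$$

*Proof.* Suppose first that $r>0$, and set
$$
m=r^{d-1},\qquad a=\frac{1-r^{d+1}}{1-r^2},\qquad s=\frac{r-r^d}{1-r^2},\qquad H=\frac{1-r^{2d}}{1-r^2}.
$$
These satisfy
$$
a=1+rs,\qquad ra-s=r^d,\qquad a+sr^d=H,\qquad H-1=rs(1+m).
$$
Choose $\hat x,\hat y$ in the span of $x,y$ with $\hat x\cdot x=\hat y\cdot y=1$ and $\hat x\cdot y=\hat y\cdot x=b$. The statistic $\hat x\cdot f(x)+\hat y\cdot f(y)$ has variance $\sigma^2/N$, where
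$$
\sigma^2=2\big[a+\alpha d-2bs+b^2(a+\alpha dm)\big].
$$
The choice $b=s/(a+\alpha dm)$ gives
$$
\sigma^2=\frac{2(1+\alpha d)}{1-\varphi},\qquad \varphi=\frac{(H-1)\,m}{(1+m)(H+\alpha dm)}.
$$
For non-adjacent pairs, $\hat x$ and $\hat y$ are bounded independently of $N$. So (M1) at both points forces the statistic to equal $2\lambda+o(1)$.

Apply (9) with the optimal multiple of this statistic and $\det\Gamma=1-r^{2d}$. The density of $r$ is $(1-r^2)^{(N-3)/2}e^{o(N)}$. Using $\lambda\ge\lambda_{\rm ms}$ and (8), the integrand in $r$ is at most
$$
(1-r^2)^{-1/2}\,v^2e^{N[2\Sigma_{\rm ms}+g(r)]+o(N)},\qquad g(r)=\frac{\lambda_{\rm ms}^2}{1+\alpha d}\,\varphi-\frac12\log H.
$$

It remains to bound $g$. Since $H=1+r^2+\dots+r^{2d-2}$, we have $dm\le H\le d$. Together with $\alpha\le1$, this gives
$$
H+\alpha dm\ge\tfrac{1+\alpha}2(H+dm)\ge(1+\alpha)\sqrt{Hdm}.
$$
Also $1+m\ge2\sqrt m$. Therefore
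$$
\varphi\le\frac{H-1}{2(1+\alpha)\sqrt{Hd}}\le\frac{d-1}{2(1+\alpha)d}\cdot\frac{\log H}{\log d}.
$$
The last step holds because $(H-1)/(\sqrt H\log H)=\sinh t/t$, with $t=\frac12\log H$, is increasing in $H$. Comparing with (2), we obtain
$$
g(r)\le-\Sigma_{\rm ms}\frac{\log H}{\log d}.\tag{11}
$$

Now let $r<0$. If $d$ is odd, (M1) is invariant under $y\mapsto-y$, so the previous case applies. If $d$ is even, take $\hat x=x$ and $\hat y=y$. Then $\sigma^2=2(1+\alpha d)(1+r^{d+1})\le2(1+\alpha d)$. The bound on the integrand holds with $g=-\frac12\log H$, which also satisfies (11).

Finally, $H\ge1+r_0^2$ and $(1-r^2)^{-1/2}$ is integrable. ∎

Inequality (11) gives a gap as soon as $\Sigma_{\rm ms}>0$. This is why the argument reaches $\alpha_c$ for every degree.

## 5 Quenched vs annealed: the second moment

**Proposition 7.** *Let $\epsilon$ be small, and let $\delta$ be small depending on $\epsilon$. With probability at least $e^{-o(N)}$, there are at least $e^{N(\Sigma_{\rm ms}-O(\epsilon))}$ good frames whose points $x$ are at mutual distance at least $\theta$.*

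*Proof.* Let $Z$ be the measure of the set of good frames. By Lemma 4, $\mathbb EZ=(1-o(1))p$. We claim that
$$
\mathbb EZ^2\le p^2e^{o(N)}.\tag{12}
$$
Write $\mathbb EZ^2$ as an integral over pairs $E=(x,U)$ and $E'=(y,U')$. Fix $0<r_0\le\rho_0$, and split the pairs into four regions.

*Region I: $x$ and $y$ are adjacent.* For odd $d$, goodness is invariant under $E'\mapsto-E'$, so it suffices to consider $|y-x|\le\theta$. Integrate over $U'$ using Lemma 5(b) at $y$, and then over $y$ using Lemma 5(a) at $x$. By (6), the contribution is at most
$$
2p\,v^{k+1}e^{O(\epsilon)N}\le p^2e^{-N(\Sigma_{\rm ms}-O(\epsilon))+o(N)}.
$$

*Region II: they are not adjacent and $|r|\ge r_0$.* Integrate over $U$ and $U'$ using Lemma 5(b), and apply Lemma 6. The contribution is at most
$$
p^2\exp\Big(-N\Big[\Sigma_{\rm ms}\frac{\log(1+r_0^2)}{\log d}-O(\epsilon)\Big]+o(N)\Big).
$$

*Region III: $|r|<r_0$ and $|U^\top y|>\rho_0$.* Integrate over $U'$ using Lemma 5(b). We must then bound the probability that $E$ is marked and $y$ satisfies (M1).

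Apply (9) to the tensors (10) together with $y^{\otimes d}$, taking
$$
h=h_E+\frac{\lambda}{1+\alpha d}\,y^{\otimes(d+1)}.
$$
Every tensor in (10) contains the factor $x$, so its overlap with $y^{\otimes d}$ is $O(r_0)$. By the structure of $h_E$, the cross term in $\langle h,\mathcal Kh\rangle$ is $O(r_0+\epsilon)$. By (7) and (8), the probability is at most $p\,v\,e^{N(\Sigma_{\rm ms}+O(r_0+\epsilon))+o(N)}$.

The set $\{y:|U^\top y|>\rho_0\}$ has measure at most $e^{-N\rho_0^2/2+o(N)}$. The contribution is thus at most
$$
p^2e^{-N[\rho_0^2/2-O(r_0+\epsilon)]+o(N)}.
$$

*Region IV: $|r|<r_0$ and $|U^\top y|\le\rho_0$.* Let $\rho=E^\top E'$ be the matrix of overlaps, with Frobenius norm $\|\rho\|$. All its entries that involve $y$ have modulus at most $\rho_0$. Apply (9) to the tensors (10) of both frames, with $h=h_E+h_{E'}$.

An overlap between the two families of tensors is a homogeneous polynomial of degree $d\ge2$ in the entries of $\rho$. Each of its monomials contains an entry involving $y$. The overlap is therefore $O(\rho_0\|\rho\|)$, and for small $\rho_0$,
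$$
-\log\det\Gamma=O(\rho_0^2)\|\rho\|^2.
$$
Similarly, $\langle h_E,\mathcal Kh_{E'}\rangle$ is homogeneous of degree $d+1\ge3$. Each of its monomials contains an entry involving $y$ or has a coefficient $O(\epsilon)$. It is therefore $O(\rho_0+\epsilon)\|\rho\|^2$.

Comparing (9) with (7), both frames are marked with probability at most
$$
p^2\exp\big(N\,O(\rho_0+\epsilon)\|\rho\|^2+o(N)\big).
$$
The density of $\rho$ is
$$
\det(\mathrm{Id}-\rho\rho^\top)^{(N-2k-3)/2}e^{o(N)}\le e^{-N\|\rho\|^2/2+o(N)}.
$$
For small $\rho_0$ and $\epsilon$, this region contributes at most $p^2e^{o(N)}$.

Choose first $\rho_0$, then $r_0$, and then $\epsilon$, each small enough. All four contributions are at most $p^2e^{o(N)}$, which proves (12).

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $e^{-o(N)}$. On this event, choose a maximal $\theta$-separated set among the points $x$ of good frames, and let $M$ be its size. Lemma 5 gives $Z\le Mv^{k+1}e^{O(\epsilon)N}$. By (6), $M\ge e^{N(\Sigma_{\rm ms}-O(\epsilon))}$. ∎

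## 6 From marked equilibria to attractors

We now show that a good frame produces a copy of $\mathcal A$. The copy survives a perturbation of $W$ whose size does not depend on $N$. Constants in $O_\epsilon(\cdot)$ may also depend on $\epsilon$, but not on $\delta$ or $N$.

**Proposition 8.** *Given $\epsilon$, the following holds for $\delta$ small and $N$ large. Suppose that $E=(x,U)$ is good for a tensor $W'$, and that $W$ is within Euclidean distance $\delta^3$ of $W'$. Then the flow of $W$ has a copy of $\mathcal A$ within distance $O_\epsilon(\delta)$ of $x$. For some $c>0$ independent of $N$, this copy attracts its $c$-neighborhood and has diameter at least $c$, unless $\mathcal A$ is a point.*

*Proof.* Use the chart $\zeta\mapsto(x+\zeta)/|x+\zeta|$, with $\zeta\in x^\perp$. Let $P_x$ be the projection onto $x^\perp$. Equation (1) becomes $\dot\zeta=F(\zeta)$, where
$$
F(\zeta)=(1+|\zeta|^2)^{(1-d)/2}\Big[P_xf(x+\zeta)-\big(x\cdot f(x+\zeta)\big)\zeta\Big].
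$$
The field $F$ is linear in the tensor. Its $C^3$ norm on $|\zeta|\le1$ is at most a constant times the operator norm of the tensor. Replacing $W$ by $W'$ therefore changes it by $O(\delta^3)$ in $C^3$.

Below, $f,L,T$ refer to $W'$, and $N^{-1/4}\le\delta^3$. In the splitting $x^\perp=U\mathbb R^k\oplus E^\perp$, conditions (M1)–(M3) give
$$
F(0)=O(\delta^3),\qquad DF(0)=\begin{pmatrix}\epsilon\delta A&T\\0&L\end{pmatrix}+O(\delta^3),
$$
$$
\tfrac12D^2F(0)(U\xi,U\xi)=\epsilon\,UB(\xi,\xi)+\tfrac12PD^2f(x)(U\xi,U\xi)+O(\delta^3)|\xi|^2.
$$
In the last line we used $x\cdot Df(x)u_a=O(\tau)$, which follows from (M2).

Introduce $z\in\mathbb R^k$ and $\omega\in E^\perp$ by
$$
\zeta=\delta\big[U(z+TL^{-1}\omega)+\omega\big].
$$
Then
$$
\delta\dot z=(U^\top-TL^{-1}P)F,\qquad \delta\dot\omega=PF.
$$
The block $T$ cancels from the first equation, so the system has the form (3). Choose $R$ with $\mathcal U\subset\{|z|<R\}$. On $\{|z|\le2R,\ |\omega|\le2\}$ the functions $g_1,g_2$ are $O_\epsilon(1)$ in $C^2$. By (G4) and Taylor's formula,
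$$
g_1(z,0)=\epsilon X(z)+O_\epsilon(\delta)\quad\text{in }C^1.\tag{13}
$$

Cut off $g_1,g_2$ smoothly outside $\{|z|\le R,\ |\omega|\le1\}$. By (G2), (T2) applies and gives an invariant graph with $\|\psi\|_{C^1}=O_\epsilon(\delta)$. On it,
$$
\dot z=\epsilon\delta\,\tilde X(z),\qquad \|\tilde X-X\|_{C^1(\mathcal U)}=O_\epsilon(\delta).
$$
By (T3), for small $\delta$ the maximal invariant set $\tilde{\mathcal A}$ of $\tilde X$ in $\mathcal U$ is orbit equivalent to $\mathcal A$ and close to it.

It remains to check that the graph over $\tilde{\mathcal A}$ is attracting. By (13), there is $c_1=c_1(\epsilon)\le1$ such that $g_1(\cdot,\omega)$ points strictly inward on $\partial\mathcal U$ whenever $\delta,|\omega|\le c_1$. By (4), there is $c_2=c_2(\epsilon)>0$ such that, for small $\delta$, an orbit starting in $\mathcal U\times\{|\omega|\le c_2\}$ keeps $|\omega|\le c_1$. Such an orbit never leaves $\mathcal U\times\{|\omega|\le c_1\}$, where the cutoff is inactive.

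By (4) again, every complete orbit in this compact set lies on the graph. Its maximal invariant set is therefore the graph over $\tilde{\mathcal A}$. By compactness, this set attracts $\mathcal U\times\{|\omega|\le c_2\}$ uniformly, and so it is asymptotically stable.

The coordinates $(z,\omega)$ are bi-Lipschitz with constants independent of $N$. This gives the claims on the basin and the diameter. ∎

**Proof of Theorem 1.** By Lemma 3 we may assume (5). Choose $\epsilon\le\eta/2$ so small that Proposition 7 applies and its $O(\epsilon)$ term is at most $\eta$. Then choose $\delta$ so small that Propositions 7 and 8 apply and the distance $O_\epsilon(\delta)$ is less than $\theta/3$.

Let $\mathcal S$ be the set of tensors that satisfy the conclusion of Proposition 7. We can write $W=N^{-1/2}\mathcal K^{1/2}\xi$ with $\xi$ a standard Gaussian vector. Then ${\rm dist}(W,\mathcal S)$ is a Lipschitz function of $\xi$, with constant $\sqrt{(1+\alpha d)/N}$. It vanishes with probability at least $e^{-o(N)}$, so by Gaussian concentration its median tends to zero. A second use of concentration gives
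$$
\mathbb P\big({\rm dist}(W,\mathcal S)\ge\delta^3\big)\le e^{-cN}.
$$
Outside this event, choose $W'\in\mathcal S$ within distance $\delta^3$ of $W$. Apply Proposition 8 to each of its separated good frames. The resulting copies are at mutual distance at least $\theta/3$. On each of them $\lambda(x)=\lambda_{\rm ms}+\epsilon+O_\epsilon(\delta)$, which is within $\eta$ of $\lambda_{\rm ms}$ for small $\delta$. ∎

## 7 Conclusions and Perspectives

For homogeneous forces and $\alpha_c<\alpha<1$, the complexity of marginal equilibria has a direct dynamical meaning. In a typical sample, every fixed type of hyperbolic attractor is at least as numerous, on the exponential scale, as the stable equilibria. In particular, any sufficiently weak but nonzero non-reciprocity gives the spherical $(d+1)$-spin glass exponentially many limit cycles and strange attractors.

Several questions remain open.

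- We have not bounded the number of stable cycles from above. Large cycles might outnumber stable equilibria, or exist when $\alpha\le\alpha_c$.
- Each basin we construct contains a ball of fixed radius, but such a ball has exponentially small volume. The theorem is therefore consistent with the chaos observed from random initial conditions in [1, 11]. It does not say which attractor, if any, eventually captures such an orbit at finite $N$.
- Inequality (11) uses the homogeneity of the force. An extension to mixed forces requires a different bound on the two-point complexity.
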